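# On a one-step proof of stability for αSMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley, Lee and Heine showed that an almost sure lower bound on the effective sample size stabilizes the αSMC algorithm, provided that its interaction matrices are adapted and doubly stochastic and that the hidden Markov model satisfies a strong mixing condition. We give a short proof of this theorem, under the same hypotheses and with explicit constants. We measure the filtering error through ratios of test functions. In this form it contracts at every time step, up to a sampling term, so no telescoping sum or filter stability theorem is needed. A second one-step recursion controls the marginal likelihood. The only result quoted in the proofs, beyond elementary probability, is Hoeffding's inequality.

## 1. Introduction

The bootstrap particle filter [10] and its adaptively resampled variant [15] are routinely run over long time horizons, so one wants error bounds that do not deteriorate with time. Whiteley, Lee and Heine [17] obtained such bounds for a family of sequential Monte Carlo algorithms, called αSMC, which contains both filters. Their main stability theorem [17, Theorem 2] assumes strong mixing of the model and adapted, doubly stochastic interaction. It states that a lower bound on the effective sample size (ESS) then gives time-uniform $L_r$ bounds for the prediction filters, and a bound on the relative second moment of the marginal likelihood estimate.

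The proofs of time-uniform bounds under strong mixing that we know of follow Del Moral and Guionnet [8]. The error at time $n$ is expanded over all earlier times, each term is transported forward by the multi-step filtering map, and a separate theorem shows that this map forgets its argument. The reason for the expansion is that a single filtering step can enlarge the usual error. This suggests a question:

*Is there a measure of the error for which stability follows by induction on one time step?*

We show that there is. Instead of the particle estimate $\pi_n^N(\varphi)$ of a centred function $\varphi$, we bound the ratio $\pi_n^N(\varphi)/\pi_n^N(\psi)$, where $|\varphi|\le\psi$ and $\psi$ ranges over a fixed cone of positive functions. The likelihood is absorbed into $\psi$ at no cost, and the Markov transition shrinks $\varphi$ relative to $\psi$. The paper is arranged as follows.

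Section 2 recalls the algorithm.

Section 3 gives the elementary estimate for one sampling step. It also treats the fixed-time convergence theorem of [17], our Theorem 1, so that both theorems of that paper are covered.

Section 4 contains the main result, the new proof of the stability theorem, our Theorem 2. It does not depend on Theorem 1.

Section 5 explains the choice of error and compares the argument with earlier ones. Deferred proofs are in the Appendix.

## 2. αSMC

Consider a hidden Markov model on a measurable space $(\mathsf X,\mathcal X)$, with initial distribution $\mu_0$ and transition kernel $f$. The observations are fixed, and $g_n(x)$ denotes the likelihood of the observation at time $n$. Let $\mathcal L$ be the set of bounded measurable real functions on $\mathsf X$, with supremum norm $\|\cdot\|$. For a random variable $U$, write $\|U\|_r:=\mathbb E[|U|^r]^{1/r}$. The following is in force throughout.

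**Assumption (A1).** Each $g_n$ is strictly positive and belongs to $\mathcal L$.

Define kernels and measures by
$$
Q_n(x,\mathrm dx'):=g_{n-1}(x)f(x,\mathrm dx'),\qquad \gamma_0:=\mu_0,\qquad \gamma_n:=\gamma_{n-1}Q_n,\quad n\ge1. \tag{1}
$$
The marginal likelihood is $Z_n:=\gamma_n(1)$ and the prediction filter is $\pi_n:=\gamma_n/Z_n$.

### 2.1. The general algorithm

Fix $N\ge1$ and a set $\mathbb A_N$ of $N\times N$ Markov transition matrices. Sums over $i$ and $j$ run from $1$ to $N$. The algorithm produces particles $\zeta_n^i$ with weights $W_n^i$. Let $\mathcal F_n$ be generated by the particles up to time $n$, and let $\mathcal F_{-1}$ be trivial.

> **Algorithm 1 (αSMC).** For $n=0$, put $W_0^i:=1$ and $m_0^i:=\mu_0$. For $n\ge1$, choose $\alpha_{n-1}\in\mathbb A_N$ and define the weights $W_n^i$ and probability measures $m_n^i$ by
> $$
> W_n^i\,m_n^i=\sum_j\alpha_{n-1}^{ij}W_{n-1}^j\,Q_n(\zeta_{n-1}^j,\cdot). \tag{2}
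> $$
> At each time $n\ge0$, given $\mathcal F_{n-1}$, draw $\zeta_n^i\sim m_n^i$ independently for $i=1,\dots,N$.

Taking total masses in (2) gives the weight update $W_n^i=\sum_j\alpha_{n-1}^{ij}W_{n-1}^jg_{n-1}(\zeta_{n-1}^j)$.

**Assumption (A2).** Each $\alpha_n$ is $\mathcal F_n$-measurable.

By induction, $W_n^i$ and $m_n^i$ are then $\mathcal F_{n-1}$-measurable, and
$$
0<W_n^i\le G_n:=\prod_{p=0}^{n-1}\|g_p\|.
$$
The particle approximations are
$$
\gamma_n^N:=\frac1N\sum_iW_n^i\delta_{\zeta_n^i},\qquad Z_n^N:=\gamma_n^N(1),\qquad \pi_n^N:=\frac{\gamma_n^N}{Z_n^N}=\sum_iw_n^i\delta_{\zeta_n^i},
$$
where $w_n^i:=W_n^i/\sum_jW_n^j$. The ESS, as a fraction of $N$, is
$$
\mathcal E_n^N:=\frac{(N^{-1}\sum_iW_n^i)^2}{N^{-1}\sum_i(W_n^i)^2}=\frac1{N\sum_i(w_n^i)^2}. \tag{3}
$$

### 2.2. Instances of αSMC

The identity matrix gives sequential importance sampling. The matrix with all entries $1/N$ gives the bootstrap filter, for which $\mathcal E_n^N=1$. The adaptive resampling filter with threshold $\tau\in(0,1]$ uses the identity if this results in $\mathcal E_n^N\ge\tau$, and the bootstrap matrix otherwise. It therefore satisfies (A2), uses only doubly stochastic matrices, and keeps $\mathcal E_n^N\ge\tau$. Schemes with sparser interaction and the same three properties are constructed in [17, Section 5.3].

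## 3. Convergence

For the bootstrap filter, convergence at a fixed time follows from a classical induction [4]. Adaptive resampling is treated in [6, 9]. For αSMC, the proof in [17] uses a martingale indexed by time and particle label. We return to the classical induction, using the following vectors and conditions from [17].

Let $\beta_{n,n}$ be the row vector with all entries $1/N$, and put $\beta_{p-1,n}:=\beta_{p,n}\alpha_{p-1}$ for $1\le p\le n$. Each $\beta_{p,n}$ is a probability vector.

**Assumption.**

- **(B)** Every $\beta_{p,n}$ is deterministic.
- **(B⁺)** Condition (B) holds, and $\max_i\beta_{p,n}^i\to0$ as $N\to\infty$ for all $0\le p\le n$.
- **(B⁺⁺)** The uniform distribution is invariant for every matrix in $\mathbb A_N$; that is, these matrices are doubly stochastic.

Under (B⁺⁺) we have $\beta_{p,n}^i=1/N$, so (B⁺) holds.

**Theorem 1** ([17, Theorem 1]). *Assume (A2), and let $n\ge0$, $\varphi\in\mathcal L$ and $r\ge1$.*

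1. *Under (B), $\mathbb E[Z_n^N]=Z_n$ for every $N\ge1$.*
2. *Under (B⁺), the errors $Z_n^N-Z_n$ and $\pi_n^N(\varphi)-\pi_n(\varphi)$ tend to zero in $L_r$, and hence in probability, as $N\to\infty$.*
3. *Under (B⁺⁺), the $L_r$ norms of both errors, multiplied by $\sqrt N$, are bounded over $N\ge1$, and both errors tend to zero almost surely.*

The proof is in the Appendix.

### Local errors

Both theorems rest on two facts about a single step. The first is a conditional form of Hoeffding's inequality, also proved in the Appendix.

**Lemma 1.** *Assume (A2) and fix $n\ge0$. Let $a^1,\dots,a^N$ be bounded $\mathcal F_{n-1}$-measurable random variables. Let $u$ be a bounded $\mathcal F_{n-1}\otimes\mathcal X$-measurable random function, each realization of which takes values in an interval of length $\ell$. Then $S:=\sum_ia^i[u(\zeta_n^i)-m_n^i(u)]$ has conditional mean zero given $\mathcal F_{n-1}$, and for every $r\ge1$,*
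$$
\mathbb E[S^2\mid\mathcal F_{n-1}]\le\frac{\ell^2}4\sum_i(a^i)^2,\qquad 
\mathbb E[|S|^r\mid\mathcal F_{n-1}]^{1/r}\le\ell\Big(r\sum_i(a^i)^2\Big)^{1/2}.
$$

Write $\eta_n^N:=\sum_iw_n^im_n^i$ for the conditional mean of $\pi_n^N$ given $\mathcal F_{n-1}$. With $a^i=w_n^i$, Lemma 1 applies to $S=\pi_n^N(u)-\eta_n^N(u)$, and (3) gives $\sum_i(a^i)^2=1/(N\mathcal E_n^N)$.

The second fact identifies $\eta_n^N$. Under (B⁺⁺) the columns of $\alpha_{n-1}$ sum to one, so averaging (2) over $i$ gives
$$
Z_n^N\eta_n^N=\gamma_{n-1}^NQ_n,\quad n\ge1,\qquad\text{while}\qquad Z_0^N=1,\quad\eta_0^N=\mu_0. \tag{4}
$$

## 4. Stability

We use the mixing hypothesis of [17], unchanged.

**Assumption (C).** There are $\delta,\epsilon\in[1,\infty)$ such that, for all $n\ge0$ and $x,y\in\mathsf X$,
$$
g_n(x)\le\delta g_n(y),\qquad f(x,\cdot)\le\epsilon f(y,\cdot).
$$

Put $\kappa:=\delta\epsilon$ and $\rho:=1-\epsilon^{-2}$, and define the cone
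$$
\mathcal K:=\{\psi\in\mathcal L:\ 0<\psi(x)\le\kappa\psi(y)\text{ for all }x,y\in\mathsf X\}.
$$
It contains the constant $1$, and each of its members can be rescaled so that $1\le\psi\le\kappa$. Call $(\varphi,\psi)\in\mathcal L\times\mathcal K$ an *$n$-pair* if
$$
|\varphi|\le\psi\qquad\text{and}\qquad\pi_n(\varphi)=0.
$$
Everything we need from (C) is in the next lemma.

**Lemma 2.** *Assume (C) and let $n\ge1$. Then $Q_n$ maps $\mathcal K$ into itself. If $(\varphi,\psi)$ is an $n$-pair, then*
$$
|Q_n\varphi|\le\rho\,Q_n\psi\qquad\text{and}\qquad\pi_{n-1}(Q_n\varphi)=0.
$$

*Proof.* The first claim follows by multiplying $g_{n-1}(x)\le\delta g_{n-1}(y)$ and $f\psi(x)\le\epsilon f\psi(y)$.

By (1), $\pi_n$ is a mixture of the measures $f(y,\cdot)$. Hence $\epsilon^{-1}\pi_n\le f(x,\cdot)\le\epsilon\pi_n$ for every $x$. In particular $f(x,\cdot)-\epsilon^{-1}\pi_n$ is a non-negative measure. Since $\pi_n(\varphi)=0$,
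$$
|f\varphi(x)|=\big|[f(x,\cdot)-\epsilon^{-1}\pi_n](\varphi)\big|\le f\psi(x)-\epsilon^{-1}\pi_n(\psi)\le(1-\epsilon^{-2})f\psi(x). \tag{5}
$$
Multiplying by $g_{n-1}(x)$ gives the inequality. Finally, $\pi_{n-1}(Q_n\varphi)=\pi_{n-1}(g_{n-1})\pi_n(\varphi)=0$. ∎

The main result is [17, Theorem 2], here with explicit constants.

**Theorem 2.** *Assume (A2), (B⁺⁺) and (C), and set*
$$
c_1:=\frac{(\delta\epsilon-1)^2}4,\qquad c_2(r):=4\delta\epsilon^3\sqrt r.
$$
*Let $N\ge1$ and $\tau\in(0,1]$, and suppose that $\inf_{n\ge0}\mathcal E_n^N\ge\tau$ almost surely. Then, for all $r\ge1$ and $\varphi\in\mathcal L$,*
$$
\sup_{n\ge1}\mathbb E\bigg[\Big(\frac{Z_n^N}{Z_n}\Big)^2\bigg]^{1/n}\le1+\frac{c_1}{N\tau},
\qquad
\sup_{n\ge0}\big\|\pi_n^N(\varphi)-\pi_n(\varphi)\big\|_r\le\|\varphi\|\frac{c_2(r)}{\sqrt{N\tau}}.
$$

*Remark 1.* As in [17], the first bound combines with Theorem 1(1) to give $\operatorname{Var}(Z_n^N/Z_n)\le2nc_1/(N\tau)$ whenever $N\tau\ge nc_1$. This uses $e^x\le1+2x$ on $[0,1]$.

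*Remark 2.* By Section 2.2, the theorem covers the bootstrap and adaptive resampling filters for every model satisfying (A1) and (C).

For fixed $r\ge1$, the two quantities on which we induct are
$$
V_n:=\sup_{\psi\in\mathcal K}\mathbb E\bigg[\Big(\frac{\gamma_n^N(\psi)}{\gamma_n(\psi)}\Big)^2\bigg],
\qquad
D_n:=\sup_{n\text{-pairs }(\varphi,\psi)}\bigg\|\frac{\pi_n^N(\varphi)}{\pi_n^N(\psi)}\bigg\|_r,
$$
with $V_{-1}:=1$ and $D_{-1}:=0$. The next two propositions are proved in the Appendix, each by conditioning once on $\mathcal F_{n-1}$.

**Proposition 1.** *Under the hypotheses of Theorem 2, for every $n\ge0$,*
$$
V_n\le\Big(1+\frac{c_1}{N\tau}\Big)V_{n-1}.
$$

**Proposition 2.** *Under the hypotheses of Theorem 2, for every $n\ge0$,*
$$
D_n\le\rho D_{n-1}+2\kappa\sqrt{\frac r{N\tau}}.
$$

*Proof of Theorem 2.* Let $n\ge1$. By (4) and (1), $Z_n^N/Z_n=\gamma_{n-1}^N(Q_n1)/\gamma_{n-1}(Q_n1)$, and $Q_n1\in\mathcal K$. Proposition 1 therefore gives
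$$
\mathbb E[(Z_n^N/Z_n)^2]\le V_{n-1}\le\Big(1+\frac{c_1}{N\tau}\Big)^n.
$$

Since $1-\rho=\epsilon^{-2}$, Proposition 2 gives $D_n\le2\kappa\epsilon^2\sqrt{r/(N\tau)}$ for all $n\ge0$. For $\varphi\ne0$, apply this to the $n$-pair $\big([\varphi-\pi_n(\varphi)]/(2\|\varphi\|),\,1\big)$ to obtain the second bound. ∎

## 5. Discussion

### 5.1. Why not induct on the usual error?

Under (C), one filtering step need not contract total variation distance, as noted in [13, Remark 4.3]. For example, take $\mathsf X=\{0,1\}$, let $f$ change the state with probability $1/4$, and let $g_n(1)=\delta g_n(0)$. The step sends the mass $s$ of state $1$ to
$$
\frac14+\frac12\cdot\frac{\delta s}{1-s+\delta s}.
$$
The derivative at $s=0$ is $\delta/2$, which can be arbitrarily large.

The expansion comes from reweighting by the likelihood and then renormalizing. Allowing a general denominator $\psi$ removes it. The likelihood multiplies $f\varphi$ and $f\psi$ by the same function, so it leaves (5) intact. It affects only the width $\kappa$ of the cone, and so enters Proposition 2 through the additive term alone.

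### 5.2. Comparison with earlier proofs

In [17], the likelihood bound comes from a martingale decomposition, unbiasedness, and a recursion involving the variances at all earlier times. The filter bound comes from a telescoping sum of ratios, each increment being split in two, together with the forgetting theorem [5, Proposition 4.3.6].

The shortest other treatment of αSMC that we know is that of Sen and Thiery [16, Section 3.2], for $r=2$ and a fixed interaction matrix. They state the conditional mean identity in (4) and then telescope, quoting a multi-step Lipschitz estimate for the filter. See [7, Section 1.4] for a recent account of the telescoping method. In the present proof no multi-step kernel is defined, and the single line (5) replaces the quoted stability theorem.

Several ingredients are classical.

- Contraction on cones goes back to Birkhoff [2]. Inequality (5) is a crude form of Hopf's oscillation inequality [12], proved by Doeblin's device of subtracting a minorizing measure. Projective contraction was applied to filter stability in [1], and to particle filters, through a sum of propagated local errors, in [14].
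- The random centring in the proof of Proposition 2 is the one used for [5, Theorem 7.4.4]. The factor $\delta\epsilon^3$ also matches that theorem; see [13, Lemma 2.3].
- Linear-in-time variance bounds for the bootstrap filter are due to Cérou, Del Moral and Guyader [3].

Our contribution is the choice of $D_n$ and $V_n$, for which the estimates close after one step. Iterating Proposition 2 of course recovers a geometric sum of local errors, but that sum never has to be constructed. We have not found this argument in the literature.

### 5.3. Concluding remarks

- At time $n$, the two propositions use only the lower bound on $\mathcal E_n^N$ at that time. They remain valid with deterministic thresholds $\tau_n$ in place of $\tau$.
- We have not weakened (C). For bounds on particle filters beyond strong mixing, see [7] and the references there.

## Appendix

### Proofs for Section 3

*Proof of Lemma 1.* Work conditionally on $\mathcal F_{n-1}$. Then $a^i$ and $u$ are fixed, and $S$ is a sum of independent centred variables whose ranges have lengths at most $|a^i|\ell$. Put $L^2:=\ell^2\sum_i(a^i)^2$; we may assume $L>0$.

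A variable confined to an interval of length $l$ has variance at most $l^2/4$. This gives the second moment bound and, by Jensen's inequality, the case $r\le2$.

For such a sum, Hoeffding's inequality [11, Theorem 2] states that $\mathbb P(|S|\ge s)\le2e^{-2s^2/L^2}$ for $s>0$. For $r\ge2$, integrating and using $\Gamma(1+x)\le x^x$ for $x\ge1$ gives
$$
\mathbb E|S|^r\le\int_0^\infty2rs^{r-1}e^{-2s^2/L^2}\,\mathrm ds=2\,\Gamma(1+r/2)\,(L^2/2)^{r/2}\le(rL^2)^{r/2}.\qquad∎
$$

*Proof of Theorem 1.* Assume (B) and fix $n$. For $0\le p\le n$, put
$$
\nu_p:=\sum_i\beta_{p,n}^iW_p^i\delta_{\zeta_p^i},\qquad b_p:=\max_i\beta_{p,n}^i,
$$
so that $\nu_n=\gamma_n^N$. By (2) and $\beta_{p,n}\alpha_{p-1}=\beta_{p-1,n}$, the conditional mean of $\nu_p$ given $\mathcal F_{p-1}$ is $\nu_{p-1}Q_p$ for $p\ge1$. For $p=0$ it is $\mu_0$. Induction gives $\mathbb E[\nu_p(\varphi)]=\gamma_p(\varphi)$ for all $\varphi\in\mathcal L$, which proves part 1.

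Let $e_p:=\sup_{\|\varphi\|\le1}\|\nu_p(\varphi)-\gamma_p(\varphi)\|_r$. Apply Lemma 1 with $\ell=2$ and $a^i=\beta_{p,n}^iW_p^i$, for which $\sum_i(a^i)^2\le G_p^2b_p$. Since $\|Q_p\varphi\|\le\|g_{p-1}\|\|\varphi\|$, Minkowski's inequality gives
$$
e_0\le2\sqrt{rb_0},\qquad e_p\le\|g_{p-1}\|e_{p-1}+2G_p\sqrt{rb_p}.
$$
Hence $e_n\le2G_n\sum_{p=0}^n\sqrt{rb_p}$.

Now $\|Z_n^N-Z_n\|_r\le e_n$, and the identity
$$
Z_n[\pi_n^N(\varphi)-\pi_n(\varphi)]=[\gamma_n^N(\varphi)-\gamma_n(\varphi)]+\pi_n^N(\varphi)[Z_n-Z_n^N]
$$
gives $\|\pi_n^N(\varphi)-\pi_n(\varphi)\|_r\le2\|\varphi\|e_n/Z_n$.

Under (B⁺), each $b_p\to0$, which proves part 2. Under (B⁺⁺), $b_p=1/N$, which gives the rate in part 3. Almost sure convergence follows from the case $r=4$, Markov's inequality and the Borel–Cantelli lemma. ∎

### Proofs for Section 4

*Proof of Proposition 1.* Let $\psi\in\mathcal K$, rescaled so that $1\le\psi\le\kappa$. Apply Lemma 1 with $a^i=w_n^i$ and $\ell=\kappa-1$. As $\eta_n^N(\psi)\ge1$,
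$$
\mathbb E[\pi_n^N(\psi)^2\mid\mathcal F_{n-1}]\le\eta_n^N(\psi)^2+\frac{c_1}{N\tau}\le\Big(1+\frac{c_1}{N\tau}\Big)\eta_n^N(\psi)^2.
$$
Multiply by the $\mathcal F_{n-1}$-measurable variable $(Z_n^N/\gamma_n(\psi))^2$ and take expectations:
$$
\mathbb E\bigg[\Big(\frac{\gamma_n^N(\psi)}{\gamma_n(\psi)}\Big)^2\bigg]\le\Big(1+\frac{c_1}{N\tau}\Big)\,\mathbb E\bigg[\Big(\frac{Z_n^N\eta_n^N(\psi)}{\gamma_n(\psi)}\Big)^2\bigg].
$$
By (4), the ratio on the right equals $1$ if $n=0$, and equals $\gamma_{n-1}^N(Q_n\psi)/\gamma_{n-1}(Q_n\psi)$ if $n\ge1$. In the latter case $Q_n\psi\in\mathcal K$ by Lemma 2. In both cases the last expectation is at most $V_{n-1}$. ∎

*Proof of Proposition 2.* Let $(\varphi,\psi)$ be an $n$-pair, with both functions rescaled by the same constant so that $1\le\psi\le\kappa$. Put
$$
t:=\frac{\eta_n^N(\varphi)}{\eta_n^N(\psi)},\qquad u:=\varphi-t\psi.
$$
Since $\pi_n^N(\psi)\ge1$,
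$$
\bigg|\frac{\pi_n^N(\varphi)}{\pi_n^N(\psi)}\bigg|=\bigg|t+\frac{\pi_n^N(u)}{\pi_n^N(\psi)}\bigg|\le|t|+|\pi_n^N(u)|. \tag{6}
$$

The variable $t$ is $\mathcal F_{n-1}$-measurable and $|t|\le1$. Also $\eta_n^N(u)=0$ and $-(1+t)\kappa\le u\le(1-t)\kappa$. Lemma 1 with $a^i=w_n^i$ and $\ell=2\kappa$ therefore gives
$$
\|\pi_n^N(u)\|_r\le2\kappa\sqrt{\frac r{N\tau}}.
$$

If $n=0$, then $t=0$ because $\eta_0^N=\pi_0$. If $n\ge1$, then (4) gives
$$
t=\frac{\pi_{n-1}^N(Q_n\varphi)}{\pi_{n-1}^N(Q_n\psi)}.
$$
By Lemma 2, either $\rho=0$ and $t=0$, or $(\rho^{-1}Q_n\varphi,\,Q_n\psi)$ is an $(n-1)$-pair. In every case $\|t\|_r\le\rho D_{n-1}$. Taking $L_r$ norms in (6), and then the supremum over $n$-pairs, completes the proof. ∎

## References

[1] Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* **33** 697–725.

[2] Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

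[3] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47** 629–649.

[4] Crisan, D. and Doucet, A. (2002). A survey of convergence results on particle filtering methods for practitioners. *IEEE Trans. Signal Process.* **50** 736–746.

[5] Del Moral, P. (2004). *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications.* New York: Springer.

[6] Del Moral, P., Doucet, A. and Jasra, A. (2012). On adaptive resampling strategies for sequential Monte Carlo methods. *Bernoulli* **18** 252–278.

[7] Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[8] Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* **37** 155–194.

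[9] Douc, R. and Moulines, E. (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Ann. Statist.* **36** 2344–2376.

[10] Gordon, N.J., Salmond, D.J. and Smith, A.F.M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140** 107–113.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[12] Hopf, E. (1963). An inequality for positive linear integral operators. *J. Math. Mech.* **12** 683–692.

[13] Karjalainen, J., Lee, A., Singh, S.S. and Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

[14] Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* **14** 144–187.

[15] Liu, J.S. and Chen, R. (1995). Blind deconvolution via sequential imputations. *J. Amer. Statist. Assoc.* **90** 567–576.

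[16] Sen, D. and Thiery, A.H. (2019). Particle filter efficiency under limited communication. arXiv:1904.09623 (section numbers refer to the two-author version).

[17] Whiteley, N., Lee, A. and Heine, K. (2016). On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* **22** 494–529. arXiv:1309.2918.
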